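\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\title{Optimal Error Probability and List Size\\ for the MIMO Individual Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vr{\mathbf}
\def\mt{\mathbf}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\Hm{\mathbf{H}}
\def\Remp{R_{\mathrm{emp}}}
\def\col{\operatorname{col}}
\def\dist{\operatorname{dist}}
\def\endofproof{\hspace{\stretch{1}}$\Box$}
\begin{document}
\maketitle

\begin{abstract}
Lomnitz and Feder showed that over an individual channel with $t$ transmit and $r$ receive antennas, a random code of rate $R$ has error exponent at least $T-R$ whenever the Gaussian empirical mutual information is at least $T$. We ask how much better an arbitrary code with full rank codewords can do. For $r\ge2$ and all $0<R<T$, the optimal error probability is $\Theta(n^{tr/2-1}e^{-n(T-R)})$, so random coding is optimal up to a constant factor. With a list of size $L\ge r$, the largest zero-error rate is $(1-\frac{r-1}{L})T+O(1)$ as $T\to\infty$, provided that $t\ge r$, or that $t\ge3$ and $L\ge 2r-3$. Some condition on $t$ is necessary: for $r=L=2$ this rate is $T/2+O(1)$ for every $t\ge2$, whereas for $t=1$ we construct codes of rate $T-\log T-O(1)$.
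\end{abstract}

\section{Introduction}
In an \textit{individual channel} nothing is assumed about how the output is produced, and a system is judged separately on each pair of input and output sequences \cite{LF09}. Over $n$ uses of a real multiple-input multiple-output (MIMO) channel, the input is an $n\times t$ matrix $\X$ and the output is an $n\times r$ matrix $\Y$. Lomnitz and Feder \cite{LF10} introduced the rate function
\begin{equation}
\Remp(\X,\Y)=\frac12\log\frac{|\X^T\X|\cdot|\Y^T\Y|}{\left|[\X\,\Y]^T[\X\,\Y]\right|},
\end{equation}
where linearly dependent columns of $\X$ or of $\Y$ are removed first. They proved that a random Gaussian codebook of rate $R$ has error probability $O(n^{t\lceil r/2\rceil}e^{-n(T-R)})$ on every pair with $\Remp\ge T$. In particular, the rate $\gamma\Remp-\delta$ is achievable for all $\gamma<1$ and $\delta>0$.

Two features of this result look like artifacts of random coding. The error bound remains positive however far $R$ is below $\Remp$, and the scheme needs common randomness. For $r=1$ a packing removes both at a bounded cost in rate. We show that for $r\ge2$ neither can be removed, and we study what it costs to remove them by list decoding.

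A \textit{system} is a random pair consisting of a codebook $\X_1,\dots,\X_M$, with $M=\lceil e^{nR}\rceil$, and a decoder that maps $\Y$ to a list of at most $L$ messages. The codewords must have rank $t$, which excludes vacuous solutions such as $\X=0$. Their distribution is otherwise arbitrary. The optimal error probability is
\begin{equation}\label{eq:PL}
P_L(n,R,T)=\inf_{\text{systems}}\ \sup_{w,\X,\Y:\ \Remp(\X,\Y)\ge T}\Pr\{w\notin\mathrm{list}(\Y)\mid \X_w=\X\}.
\end{equation}
For $L=1$ this is the error criterion of \cite{LF10}. Our first result determines $P_1$ up to a constant factor, for $r\ge2$ and all $0<R<T$. The second shows that for $L\ge r\ge2$ and sufficiently many transmit antennas ($t\ge r$ is enough), there is a threshold at $R=(1-\frac{r-1}{L})T+O(1)$. Below it a deterministic code makes no errors. Above it no system improves the random coding exponent by more than a constant. The third result is a construction that beats this threshold when $t=1$ and $r=L=2$.

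The closest converse we know is \cite[Theorem 1]{LF12}. Its necessary and sufficient conditions differ by a factor of the order of the error probability, and it gives no lower bound on \eqref{eq:PL} for fixed $R<T$ and large $n$. For the ordinary Gaussian channel, Shannon's bounds \cite{Shannon} agree in exponent above the critical rate, while at low rates random coding is suboptimal. For $t=r=1$, zero-error list decoding is the multiple packing problem \cite{BF,ZV}, in which the coefficient of $T$ is $1$ for every $L$. Over finite fields, the analogues of our list bounds are the random subspace codes of \cite{GNW} and the generalized Singleton bound of \cite{ST}.

Several ideas are borrowed. Imitating false codewords is the symmetrization argument for arbitrarily varying channels \cite{Hughes}. Positive definite kernels are used to bound distance distributions and error exponents in \cite{KL,ABL}. Our trees are a variant of the balanced rooted trees of Bukh and Conlon \cite{BC}. The last construction combines Behrend's spheres \cite{Behrend} with the random ball partitions of \cite{CCGGP}. The achievability parts of the first two results are standard random coding; the contribution there is the converse.

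Section \ref{sec:origin} reduces the problem to geometry. Section \ref{sec:main} states the results and derives them from three lemmas, which are proved in Sections \ref{sec:pair}--\ref{sec:spheres}. Section \ref{sec:comments} contains comments and open questions.

Vectors and matrices are in boldface, $\col$ is the column space, and $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural. Unless stated otherwise, $n\to\infty$ with all other parameters fixed.

\section{Origin of the bounds}\label{sec:origin}
Let $\mu$ and $\sigma$ be the standard Gaussian measures on $\mathbb R^{n\times r}$ and $\mathbb R^n$. For a fixed codebook define
\[
B_m=\{\Y:\Remp(\X_m,\Y)\ge T\},\qquad p=\mu(B_m),\qquad N(\Y)=\#\{m:\Y\in B_m\}.
\]
By rotation invariance $p$ does not depend on $\X_m$. It also equals the probability that $\Remp\ge T$ for a Gaussian $\X$ and a fixed $\Y$ of rank $r$. We use four properties.

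\begin{enumerate}
\item \textbf{Geometry:} $\Remp$ is symmetric and depends only on the two column spaces \cite{LF10}. Let $\mt U=[\vr u_1,\dots,\vr u_t]$ be an orthonormal basis of $\col\X$, and let $\mt P_{\Y}^\perp$ project on $(\col\Y)^\perp$. The Schur complement formula and Hadamard's inequality give
\begin{equation}\label{eq:had}
e^{-\Remp(\X,\Y)}=|\mt U^T\mt P_{\Y}^\perp\mt U|^{1/2}\le\prod_{i=1}^t\dist(\vr u_i,\col\Y).
\end{equation}
Thus enlarging either space does not decrease $\Remp$. For a unit vector $\vr y$ we have $e^{-\Remp(\X,\vr y)}=\dist(\vr y,\col\X)$.

\item \textbf{Volume:} For $T>0$,
\begin{equation}\label{eq:p}
p=\Theta\big(n^{tr/2-1}e^{-nT}\big).
\end{equation}
\textit{Proof:} The variable $e^{-2\Remp}$ is a product of independent $\mathrm{Beta}(\frac{n-r-i+1}2,\frac r2)$ variables, $i=1,\dots,t$; see \cite{Wilks} or \cite[Section IV]{LF10}. So $\Remp$ is a sum of $t$ independent positive terms, each with density $\Theta(n^{r/2}\tau^{r/2-1}e^{-n\tau})$ uniformly in $0<\tau\le T+1$. By convolution its density in this range is $\Theta(n^{tr/2}\tau^{tr/2-1}e^{-n\tau})$. The probability of exceeding $T+1$ is $e^{-n(T+1)+o(n)}$ or less by \cite[Lemma 1]{LF10}, which is negligible.

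\item \textbf{Random coding:}
\begin{equation}\label{eq:rc}
P_L\le (Mp)^L.
\end{equation}
\textit{Proof:} Draw independent Gaussian codewords, and list those with $\Remp\ge T$ if there are at most $L$. An error requires $L$ false codewords to reach the threshold.

\item \textbf{Overlap:}
\begin{equation}\label{eq:overlap}
P_L\ge\inf_{\text{codebooks}}\frac1{Mp}\int(N-L)^+\,d\mu .
\end{equation}
\textit{Proof:} Draw $w$ uniformly, and draw $\Y$ from $\mu$ conditioned on $B_w$. This channel depends on the system only through $\X_w$, so its average error probability is at most the supremum in \eqref{eq:PL}. For each realization of the system the probability of success is at most $(Mp)^{-1}\int\min(N,L)\,d\mu$, and $\int N\,d\mu=Mp$.
\end{enumerate}

The sets $B_m$ are forced to overlap in two ways. First, each column of $\Y$ can follow a different codeword, however far apart the codewords are. Second, the product in \eqref{eq:had} lets a codeword collect its rate from several directions. Suppose that $\X_0$ agrees with $\X_1$ in one direction and with $\X_2$ in another, each to precision $e^{-T/2}$. An output that contains these directions of $\X_1$ and $\X_2$ then reaches the threshold with all three codewords.

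\section{The main results}\label{sec:main}
\begin{theorem}[Unique decoding]\label{th:unique}
Let $t\ge1$, $r\ge2$ and $0<R<T$. Then
\[
P_1(n,R,T)=\Theta\big(n^{tr/2-1}e^{-n(T-R)}\big),
\]
with implied constants depending only on $t,r,R,T$.
\end{theorem}

For $L\ge r$ define
\begin{equation}
\gamma_L=1-\frac{r-1}L,\qquad t_0=2+\left\lceil\frac{r-1-\gcd(L,r-1)}{L+1-r}\right\rceil\quad(r\ge2).
\end{equation}
Always $t_0\le r$. Moreover $t_0\le3$ if $L\ge2r-3$, and $t_0=2$ if $r-1$ divides $L$.

\begin{theorem}[List decoding]\label{th:list}
There is a constant $c$, depending only on $t,r,L$, such that the following hold for $0<R<T$ and all large $n$.
\begin{enumerate}
\item[(a)] If $L<r$, then $P_L=e^{-nL(T-R)+O(\log n)}$.
\item[(b)] If $L\ge r$ and $R\le\gamma_LT-c$, then a deterministic system has zero error.
\item[(c)] If $L\ge r\ge2$, $t\ge t_0$ and $R\ge\gamma_LT+c$, then
\[
e^{-n(L(T-R)+c)}\le P_L\le e^{-nL(T-R)+O(\log n)}.
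\]
\end{enumerate}
\end{theorem}

Hence for $L\ge r\ge 2$ and $t\ge t_0$, the largest zero-error rate is $\gamma_LT+O(1)$ as $T\to\infty$. The same holds for $r=1$, by (b) and because zero error in \eqref{eq:overlap} requires $Mp\le L$. The condition on $t$ cannot simply be dropped:

\begin{theorem}[One transmit antenna]\label{th:one}
Let $t=1$, $r=L=2$, $T\ge1$ and $0<R\le T-\log T-7$. For all large $n$ there is a deterministic system with zero error.
\end{theorem}

\subsection{Derivation of Theorem \ref{th:unique}}
Call $\X$ \textit{normalized} if $\X^T\X=n\mt I$. Given $\epsilon>0$ and a Borel set $D\subset\mathbb R^n$, let $G(\X,D)$ be the set of $\Y$ with $\Remp(\X,\Y)\ge T$ whose column space contains a \textit{witness}: a vector $\vr y\notin D$ with $\Remp(\X,\vr y)\ge T-\epsilon$. The next lemma says that these sets intersect, on average, at least as much as independent sets of measure $p$ would, up to a constant.

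\begin{lemma}\label{lem:pair}
Let $r\ge2$, $0<\epsilon<T$ and $\beta,\eta>0$. There is $c_1>0$ such that for all large $n$ there is a function $K$ on pairs of normalized codewords with the following properties.
\begin{enumerate}
\item[(i)] $K\le e^{\eta n}$, and $\sum_{m,m'=1}^{M'}K(\X_m,\X_{m'})\ge M'^2$ for any $M'$ normalized codewords.
\item[(ii)] If $\sigma(D),\sigma(D')\le e^{-n(T+\beta)}$, then $\mu\big(G(\X,D)\cap G(\X',D')\big)\ge c_1p^2K(\X,\X')$.
\end{enumerate}
\end{lemma}

The upper bound in Theorem \ref{th:unique} follows from \eqref{eq:p} and \eqref{eq:rc}. For the lower bound, fix a codebook and normalize it, which does not change the $B_m$. Put $O_m=B_m\cap\{N\ge2\}$ and $S=\sum_m\mu(O_m)$. Since $S\le2\int(N-1)^+d\mu$, it suffices by \eqref{eq:overlap} to bound $S$ below by a constant times $(Mp)^2$.

Let $\beta=(T-R)/2$ and $J(\alpha)=-\frac12\log(1-\alpha^2)$. Choose $0<\tau<1/4$ with $J(4\tau)\le\beta/2$, and let $\epsilon=J(\tau)/2$, so that $2\epsilon<T$. Let $D_m$ be the set of $\vr y\in\mathbb R^n$ that have $\Remp\ge T-2\epsilon$ both with $\X_m$ and with some $\X_{m'}$, $m'\ne m$. We claim that for large $n$,
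\begin{equation}\label{eq:boost}
\mu(O_m)\ge\sigma(D_m)\,e^{-n\beta/2}.
\end{equation}

To see this, fix the first column $\vr y_1\in D_m$ and a corresponding $m'$. The spaces $\col\X_m$ and $\col\X_{m'}$ contain unit vectors whose components $\vr v,\vr v'$ orthogonal to $\vr y_1$ have norm at most $e^{-T+2\epsilon}$. Let $\vr q$ be the normalized component of the second column orthogonal to $\vr y_1$. It is uniform on the unit sphere of $\vr y_1^\perp$. Since $\sqrt{1-\tau^2}=e^{-2\epsilon}$, \eqref{eq:had} gives $\Y\in B_m\cap B_{m'}$ as soon as
\[
|\vr q^T\vr v|\ge\tau\|\vr v\|,\qquad|\vr q^T\vr v'|\ge\tau\|\vr v'\|.
\]
Take a plane in $\vr y_1^\perp$ that contains $\vr v,\vr v'$. The projection $\xi$ of $\vr q$ on it has density $\frac{n-3}{2\pi}(1-\|\xi\|^2)^{(n-5)/2}$. Some direction in the plane is within $\pi/4$ of both lines $\mathbb R\vr v$ and $\mathbb R\vr v'$ (a zero vector imposes no condition). Both inequalities hold on the disc of radius $\tau$ centered at distance $3\tau$ in this direction. For large $n$ this disc has probability at least $e^{-nJ(4\tau)}$, which proves \eqref{eq:boost}.

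If $\sigma(D_m)>e^{-n(T+\beta)}$ for at least half of the codewords, then $S\ge\frac M2e^{-n(T+3\beta/2)}$. This exceeds $(Mp)^2=Me^{-n(T+2\beta)+O(\log n)}$, and we are done.

Otherwise keep the $M'\ge M/2$ remaining codewords, and put $G_m=G(\X_m,D_m)$. Suppose $\Y\in G_m\cap G_{m'}$ with $m\ne m'$. The sets $D_m$ are scale invariant, so we may take witnesses $\vr y,\vr y'$ of unit norm. Then $\dist(\vr y',\col\X_{m'})\le e^{-T+\epsilon}$, whereas $\vr y\notin D_m$ gives $\dist(\vr y,\col\X_{m'})>e^{-T+2\epsilon}$. Witnesses of different codewords are therefore a fixed distance apart, and they all lie on the unit sphere of $\col\Y$. So each $\Y$ belongs to at most $k_0$ of the sets $G_m$, where $k_0$ depends only on $r,T,\epsilon$. Lemma \ref{lem:pair} with $\eta=R/2$ now gives
\[
k_0S\ge\sum_{m\ne m'}\mu(G_m\cap G_{m'})\ge c_1p^2\big(M'^2-M'e^{nR/2}\big)\ge\frac{c_1}8(Mp)^2
\]
for large $n$. \endofproof

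\subsection{Derivation of Theorem \ref{th:list}}
The upper bounds in (a) and (c) are \eqref{eq:rc}. In this subsection the constants in $O(n)$ depend only on $t,r,L$.

\textit{Part (a).} The sets $\{\vr y:\Remp(\X_m,\vr y)\ge T\}$ have a common measure $p_1=pe^{O(\log n)}$ under $\sigma$, by \eqref{eq:p}. Take $L+1$ disjoint groups of $M_0=\lfloor M/(L+1)\rfloor$ codewords, and let $A_j$ be the union of these sets over group $j$. If some $\sigma(A_j)\le M_0p_1/(2L)$, then the first column of $\Y$ alone gives
\[
\int(N-L)^+d\mu\ge M_0p_1-L\sigma(A_j)\ge M_0p_1/2 .
\]
Otherwise, the event that column $j$ lies in $A_j$ for all $j\le L+1$ has measure at least $(M_0p_1/(2L))^{L+1}$, and on it $N\ge L+1$. In both cases \eqref{eq:overlap} gives the lower bound.

\textit{Part (b).} Call $L+1$ codewords \textit{confusable} if some $\Y$ has $\Remp\ge T$ with all of them. We may assume that $\Y$ has $r$ orthonormal columns. Such matrices have an $e^{-T}$-net in operator norm of size at most $(3e^T)^{nr}$. The quantity $e^{-\Remp}$ is the product of the $r$ singular values of $\mt P_{\X}^\perp\Y$, all in $[0,1]$, so moving $\Y$ to the net changes it by at most $re^{-T}$. Apply \eqref{eq:p} at the threshold $T-\log(r+1)$, which is positive for large $c$. It shows that $L+1$ independent Gaussian codewords are confusable with probability at most
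\[
e^{nrT-n(L+1)T+O(n)}=e^{-nL\gamma_LT+O(n)}.
\]
Draw $2M$ codewords. For $c$ large enough, the expected number of confusable sets is at most $M$. Deleting one codeword from each leaves, in some realization, $M$ codewords with $N\le L$ everywhere.

\textit{Part (c).} We generalize the three codeword example of Section \ref{sec:origin} to a tree of $L+1$ codewords. The number $a_i(v)$ below is the fraction of its rate that codeword $v$ collects from column $i$ of $\Y$.

\begin{lemma}\label{lem:tree}
For $L\ge r\ge2$ there are a tree with $L$ edges and numbers $a_i(v)\in\{0,\frac1L,\dots,1\}$, for each vertex $v$ and $1\le i\le r$, such that:
\begin{enumerate}
\item[(i)] $\sum_ia_i(v)=1$ at each vertex, and $\sum_i\min(a_i(v),a_i(w))=\gamma_L$ on each edge $vw$;
\item[(ii)] for each $i$ there is a vertex $v_i$ with $a_i(v_i)=1$, and $a_i$ is nonincreasing along every path starting at $v_i$;
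\item[(iii)] each set $\{i:a_i(v)>0\}$ consists of at most $t_0$ consecutive integers.
\end{enumerate}
\end{lemma}

We first quantize the unit sphere of $\mathbb R^n$. Put $T'=T+r\log3$. Since $T>c$, we may assume $e^{-T'/L}\le1/5$. For $a\in\{\frac1L,\dots,1\}$ choose a maximal $e^{-aT'}$-separated subset $\mathcal N_a$ of the sphere, so that $|\mathcal N_a|\le(3e^{aT'})^n$. Let $q_1(\vr y)$ be the point of $\mathcal N_1$ nearest to $\vr y$, and let $q_a(\vr y)$ be the point of $\mathcal N_a$ nearest to $q_{a+1/L}(\vr y)$, with ties broken in a fixed order. Let $q_0$ be constant. Each quantizer then determines the coarser ones.

Summing a geometric series gives $\|\vr y-q_a(\vr y)\|\le\frac54e^{-aT'}$ for $a>0$. Hence a cell of $q_a$ has diameter at most $3e^{-aT'}$, and it contains the open cap of Euclidean radius $\frac14e^{-aT'}$ about its center. The sphere is covered by $(3/\rho)^n$ caps of any radius $\rho\le1$, so the cell has normalized measure at least $(e^{-aT'}/12)^n$.

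For $\vr a=(a_1,\dots,a_r)$, the \textit{$\vr a$-label} of $\Y$ is $(q_{a_i}(\vr y_i/\|\vr y_i\|))_{i\le r}$. Each label has measure at least $12^{-rn}e^{-nT'\sum_ia_i}$ under $\mu$. Fix an orthonormal basis $\vr u_{m,1},\dots,\vr u_{m,t}$ of each $\col\X_m$, and read the second index modulo $t$. The $\vr a$-label of codeword $m$ is $(q_{a_i}(\vr u_{m,i}))_{i\le r}$. The label at a vertex $v$ is the one with $\vr a=\vr a(v)$. The label on an edge $vw$ uses the coordinatewise minimum of $\vr a(v)$ and $\vr a(w)$.

By (iii) and $t\ge t_0$, the indices with $a_i(v)>0$ are distinct modulo $t$. If $\Y$ and $m$ have the same label at a vertex, then \eqref{eq:had} gives $e^{-\Remp(\X_m,\Y)}\le3^re^{-T'}=e^{-T}$, that is, $\Y\in B_m$.

Suppose that at some vertex, at least $M/(4(L+1))$ codewords share their label with $L$ or more others. A label held by $j>L$ codewords gives $(N-L)^+\ge j/(L+1)$ on its cell. Then $\int(N-L)^+d\mu\ge Me^{-nT-O(n)}$. The ratio in \eqref{eq:overlap} is thus at least $e^{-O(n)}$, which suffices.

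Otherwise delete all such codewords, at most $M/4$ in total. Each vertex label is now held by at most $L$ codewords. By (i), the label on an edge takes at most $V=3^{rn}e^{n\gamma_LT'}$ values. Put $d=M/(4LV)$, which is at least $2L$ for large $c$ and $n$. As long as some label on some edge is held by a nonzero number of codewords smaller than $d$, delete these codewords. This removes at most $LVd=M/4$ more.

Now assign distinct surviving codewords $m_v$ to the vertices, so that the ends of each edge have the same label on that edge. Choosing them one at a time from a root gives at least $\frac M2(d/2)^L$ assignments. To each assignment attach the set of $\Y$ whose $(1,\dots,1)$-label is $(q_1(\vr u_{m_{v_i},i}))_{i\le r}$.

By (ii), every edge on the path from $v_i$ to a vertex $v$ preserves coordinate $i$ at a level of at least $a_i(v)$. So each $\Y$ in the attached set has the same label as $m_v$ at every vertex $v$. It follows that $N(\Y)\ge L+1$, and that each set is attached to at most $L^{L+1}$ assignments. Distinct sets are disjoint and have measure at least $(e^{-T'}/12)^{rn}$. Therefore
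\[
\frac1{Mp}\int(N-L)^+d\mu\ \ge\ e^{nL(R-\gamma_LT)-n(r-1)T-O(n)}=e^{-nL(T-R)-O(n)},
\]
where we used $L\gamma_L+r-1=L$. By \eqref{eq:overlap} this proves (c). \endofproof

\subsection{Derivation of Theorem \ref{th:one}}
\begin{lemma}\label{lem:spheres}
Let $T\ge7$ and $\delta=e^{-T}$. There is $c_T>0$ such that, for every $d$, the unit ball of $\mathbb R^d$ contains at least $c_T\big(e^{T-2}/(100T)\big)^d$ points, none of which is within $6\delta$ of the line through two others.
\end{lemma}

The hypotheses of Theorem \ref{th:one} force $T>7$. Take $d=n-1$, and use the codewords $\vr x=(1,\vr z)$, where $\vr z$ ranges over the points of the lemma. There are enough of them for large $n$, because $2+\log100<7$.

Suppose that three codewords have $\Remp\ge T$ with one $\Y$. Each is within $\sqrt2\,\delta$ of $\col\Y$, and their projections on $\col\Y$ are linearly dependent. After renumbering, $\|\sum_j\lambda_j\vr x_j\|\le3\sqrt2\,\delta$ with $\lambda_1=1$ and $|\lambda_2|,|\lambda_3|\le1$. Then
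\[
\|(\vr z_1-\vr z_3)+\lambda_2(\vr z_2-\vr z_3)\|\le\Big\|\sum_j\lambda_j\vr z_j\Big\|+\Big|\sum_j\lambda_j\Big|\le6\delta,
\]
contrary to the lemma. So $N\le2$ everywhere. \endofproof

\section{Proof of Lemma \ref{lem:pair}}\label{sec:pair}
We build $K$ from a family of weak Gaussian channels. We then rescale two receive antennas in opposite directions. This leaves $K$ unchanged, but turns a pair of weak channels into two channels of rate $T$, one on each antenna.

\subsection{The kernel}
Let $\Hm$ be a matrix with $t$ rows and $\|\Hm\|<1$, and put $\mt\Sigma=\mt I-\Hm\Hm^T$. Consider $n$ independent pairs of standard Gaussian rows with cross-covariance $\Hm$. Their likelihood ratio against independence is
\[
\ell_{\Hm}(\X,\Y)=|\mt\Sigma|^{-n/2}\exp\Big(\tfrac12\|\X\|_F^2-\tfrac12\|(\X-\Y\Hm^T)\mt\Sigma^{-1/2}\|_F^2\Big).
\]
In the Gaussian Markov chain $\X-\Y-\X'$ with parameters $\Hm,\Hm'\in\mathbb R^{t\times r}$, the two ends have cross-covariance $\Hm\Hm'^T$. By Bayes' rule,
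\begin{equation}\label{eq:bayes}
\ell_{\Hm}(\X,\Y)\,\ell_{\Hm'}(\X',\Y)\,d\mu(\Y)=\ell_{\Hm\Hm'^T}(\X,\X')\,d\Pi_{\Hm,\Hm'}(\Y),
\end{equation}
where $\Pi_{\Hm,\Hm'}$ is the conditional law of $\Y$ given $\X,\X'$. With $\Z\sim\mu$, it is the law of
\begin{equation}\label{eq:post}
\Y=(\X\mt\Sigma^{-1}\Hm+\X'\mt\Sigma'^{-1}\Hm')\mt V+\Z\mt V^{1/2},\qquad
\mt V=(\mt I+\Hm^T\mt\Sigma^{-1}\Hm+\Hm'^T\mt\Sigma'^{-1}\Hm')^{-1}.
\end{equation}

Let $\X$ be normalized and $\Y$ of rank $r$, and write $\X=\Y\hat\Hm^T+\mt E$ with $\Y^T\mt E=0$. Since $\mt\Sigma\preceq\mt I$,
\[
\ell_{\Hm}(\X,\Y)\le\Big(|\mt\Sigma|^{-n/2}e^{nt/2-\mathrm{tr}(\mt\Sigma^{-1}\mt E^T\mt E)/2}\Big)\,e^{-\|\Y(\Hm-\hat\Hm)^T\|_F^2/2}.
\]
The supremum of the first factor over all $\mt\Sigma\succ0$ is $|\mt E^T\mt E/n|^{-n/2}=e^{n\Remp(\X,\Y)}$. Integrating the second factor gives
\begin{equation}\label{eq:int}
\int_{\|\Hm\|<1}\ell_{\Hm}(\X,\Y)\,d\Hm\le(2\pi)^{tr/2}\,|\Y^T\Y|^{-t/2}\,e^{n\Remp(\X,\Y)}.
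\end{equation}

For a small $s>0$, let $\Omega\subset\mathbb R^{t\times r}$ be the Frobenius ball of radius $s^2$ about $s\,\vr e_1(\vr e_1+\vr e_2)^T$. With $\Hm,\Hm'$ independent and uniform on $\Omega$, define
\[
K(\X,\X')=E\,\ell_{\Hm\Hm'^T}(\X,\X').
\]
Each function $f_m(\Y)=E\,\ell_{\Hm}(\X_m,\Y)$ has integral $1$ under $\mu$. By \eqref{eq:bayes} and Jensen's inequality,
\[
\sum_{m,m'}K(\X_m,\X_{m'})=\int\Big(\sum_mf_m\Big)^2d\mu\ge M'^2 .
\]
Put $\mt C=\X^T\X'/n$, so that $\|\mt C\|\le1$. The quantity $\frac1n\log\ell_{\mt S}(\X,\X')$ is a continuous function of $(\mt S,\mt C)$ alone, and it vanishes at $\mt S=0$. Hence $K\le e^{n\omega(s)}$, where $\omega(s)\to0$ as $s\to0$. This proves (i) for small $s$.

For (ii), write $G=G(\X,D)\cap G(\X',D')$. Call $\Z$ \textit{typical} if $\Z^T\Z/n-\mt I$, $\X^T\Z/n$ and $\X'^T\Z/n$ all have norm at most $n^{-1/3}$. This has probability tending to $1$, uniformly in $\X,\X'$. We distinguish two cases by a constant $c_0>0$, chosen below independently of $s$.

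\subsection{Weakly correlated codewords: $\|\mt C\|\le c_0$}
Let $\kappa=\min(\epsilon,\beta)/4$ and $\mathcal I=\{\alpha>0:|J(\alpha)-T|\le2\kappa\}$, a compact interval in $(0,1)$. For $\Hm,\Hm'\in\Omega$ and $\alpha,\alpha'\in\mathcal I$, put
\[
\mt\Delta=\mathrm{diag}(\alpha/s,\ s/\alpha',\ 1,\dots,1),\qquad\tilde\Hm=\Hm\mt\Delta,\qquad\tilde\Hm'=\Hm'\mt\Delta^{-1}.
\]
Then $\tilde\Hm\tilde\Hm'^T=\Hm\Hm'^T$, and the map $(\Hm,\Hm')\mapsto(\tilde\Hm,\tilde\Hm')$ preserves volume. Also
\[
\tilde\Hm=\alpha\vr e_1\vr e_1^T+O(s),\qquad\tilde\Hm'=\alpha'\vr e_1\vr e_2^T+O(s),
\]
and both matrices have bounded derivatives in $\alpha,\alpha'$. Define $\Y$ by \eqref{eq:post} with the parameters $\tilde\Hm,\tilde\Hm'$, using the same $\Z$ for all $\alpha,\alpha'$. Let $\Pi_1$ be the law of its first column $\vr y_1$, which is Gaussian with covariance $V_{11}\mt I$.

Consider the matrix $\Y^T\Y/n$ and the three numbers
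\begin{equation}\label{eq:three}
\Remp(\X,\Y),\qquad\Remp(\X,\vr y_1),\qquad\frac1n\log\frac{d\Pi_1}{d\sigma}(\vr y_1).
\end{equation}
They are functions, not depending on $n$, of $\tilde\Hm$, $\tilde\Hm'$ and the Gram matrix $\frac1n[\X\,\X'\,\Z]^T[\X\,\X'\,\Z]$. Evaluate them at $(\alpha\vr e_1\vr e_1^T,\alpha'\vr e_1\vr e_2^T,\mt I)$. There \eqref{eq:post} reads
\[
\vr y_1=\alpha\X\vr e_1+\sqrt{1-\alpha^2}\,\vr z_1,\qquad\vr y_2=\alpha'\X'\vr e_1+\sqrt{1-\alpha'^2}\,\vr z_2,\qquad\vr y_j=\vr z_j\ \ (j>2).
\]
So $\Y^T\Y/n=\mt I$, and all three numbers equal $J(\alpha)$. These evaluation points form a compact set, near which the functions are smooth. We can therefore choose $c_0$ so that for all small $s$, all large $n$ and every typical $\Z$:
\begin{itemize}
\item $\Y^T\Y\succeq\frac n2\mt I$;
\item the numbers \eqref{eq:three} are within $\kappa$ of $J(\alpha)$, and their analogues for $\X',\vr y_2$ are within $\kappa$ of $J(\alpha')$;
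\item the map $F(\alpha,\alpha')=(\Remp(\X,\Y),\Remp(\X',\Y))$ on $\mathcal I^2$ is Lipschitz, with a constant that does not depend on $n,\X,\X',\Z,\Hm,\Hm'$.
\end{itemize}

Each component of $F$ is at most $T-\kappa$ on one side of the square $\mathcal I^2$, and at least $T+\kappa$ on the opposite side. By the Poincar\'e--Miranda theorem, the image of $F$ contains $[T,T+\frac1n]^2$ for $n>1/\kappa$. Since $F$ is Lipschitz, the preimage of this small square has area at least a constant times $n^{-2}$.

Let $W$ be the set of $\Y\in G$ for which $\Y^T\Y\succeq\frac n2\mt I$ and both $\Remp(\X,\Y)$ and $\Remp(\X',\Y)$ lie in $[T,T+\frac1n]$. For typical $\Z$ we have $\Remp(\X,\vr y_1),\Remp(\X',\vr y_2)\ge T-3\kappa\ge T-\epsilon$. So on the preimage, $\Y\in W$ unless $\vr y_1\in D$ or $\vr y_2\in D'$. For each fixed $\alpha,\alpha'$, the bound on the last number in \eqref{eq:three} gives
\[
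\Pr\{\Z\text{ typical},\ \vr y_1\in D\}\le e^{n(T+3\kappa)}\sigma(D)\le e^{-n\beta/4},
\]
and likewise for $\vr y_2$. By Fubini's theorem there is $c_2>0$ such that, for large $n$ and all $\Hm,\Hm'\in\Omega$,
\[
\int_{\mathcal I^2}\Pi_{\tilde\Hm,\tilde\Hm'}(W)\,d\alpha\,d\alpha'\ge c_2n^{-2}.
\]
Multiply by $\ell_{\Hm\Hm'^T}(\X,\X')$, average over $\Omega^2$, and apply \eqref{eq:bayes} with the parameters $\tilde\Hm,\tilde\Hm'$. Changing variables to $\tilde\Hm,\tilde\Hm'$ and using \eqref{eq:int}, we obtain
\begin{align*}
c_2n^{-2}K(\X,\X')&\le\frac1{\mathrm{vol}(\Omega)^2}\int_W\Big(\int\ell_{\Hm}(\X,\Y)\,d\Hm\Big)\Big(\int\ell_{\Hm'}(\X',\Y)\,d\Hm'\Big)d\mu(\Y)\\
&\le c_3\,n^{-tr}e^{2nT}\mu(W),
\end{align*}
where $c_3$ depends only on $s,t,r$. Since $W\subset G$, this and \eqref{eq:p} give (ii).

\subsection{Strongly correlated codewords: $\|\mt C\|>c_0$}
Choose $\vr x\in\col\X$ and $\vr x'\in\col\X'$ of norm $\sqrt n$ with $\vr x^T\vr x'=n\|\mt C\|$. Put $\theta_0=(1-e^{-2T})c_0$ and $\zeta=\min(\beta/2,\theta_0^2/8)$. Define $\alpha>0$ by $J(\alpha)=T+\zeta$, and let $\theta=\alpha^2\|\mt C\|\ge\theta_0$. Consider
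\[
\vr y=\alpha\vr x+\sqrt{1-\alpha^2}\,\vr z_1,\qquad\vr y'=\alpha\vr x'+\sqrt{1-\alpha^2}\,\vr z_2,\qquad\Y=[\vr y,\ \vr y'-\theta\vr y,\ \vr z_3,\dots,\vr z_r].
\]
For typical $\Z$, the numbers $\Remp(\vr x,\vr y)$ and $\Remp(\vr x',\vr y')$ equal $T+\zeta+o(1)$. The likelihood ratios of $\vr y$ and of $\vr y'$ against $\sigma$ are $e^{n(T+\zeta+o(1))}$. Since $\zeta<\beta$, with probability tending to $1$ we have $\vr y\notin D$ and $\vr y'\notin D'$, and hence $\Y\in G$.

For typical $\Z$ we also have $\|\vr y\|^2=n+o(n)$ and $\|\vr y'-\theta\vr y\|^2=n(1-\theta^2)+o(n)$. So the likelihood ratio of $\Y$ against $\mu$ is $e^{n(2T+2\zeta-\theta^2/2+o(1))}$. All these estimates are uniform in $\X,\X',D,D'$, and they give
\[
\mu(G)\ge e^{-n(2T-\theta_0^2/4+o(1))}.
\]
Fix $s$ small enough for (i) and for the previous case, and such that $\omega(s)<\theta_0^2/4$. Then $\mu(G)\ge p^2K(\X,\X')$ for large $n$. \endofproof

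\section{Proof of Lemma \ref{lem:tree}}\label{sec:tree}
Write $\gamma=\gamma_L<1$ and $k=L\gamma=L+1-r$. Cut $(0,k]$ into the $L$ \textit{pieces} $((j-1)\gamma,j\gamma]$, which will be the edges. Start from a path on the vertices $1,\dots,k$, where vertex $v$ stands for the interval $(v-1,v]$. For $1\le v<k$, the piece that contains the integer $v$ is the edge between $v$ and $v+1$. Each of the other $L-(k-1)=r$ pieces lies in a single interval $(v-1,v]$, and joins $v$ to a new leaf. Number these leaves $v_1,\dots,v_r$ from left to right. The first is attached to vertex $1$ and the last to vertex $k$.

The \textit{share} of a path vertex in an edge is the length of the overlap of their intervals. The shares at a path vertex sum to $1$, and the two shares in a path edge sum to $\gamma$. Set $\vr a(v_i)=\vr e_i$. At a path vertex $v$, define $a_i(v)$ to be:
\begin{itemize}
\item $\gamma$, if $v_i$ is attached to $v$;
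\item the share of $v$ in its left path edge, if $v_i$ is the last leaf attached to a vertex smaller than $v$;
\item the share of $v$ in its right path edge, if $v_i$ is the first leaf attached to a vertex larger than $v$;
\item $0$ otherwise.
\end{itemize}
These numbers are multiples of $1/L$, and they sum to $1$.

For (ii), the step from $v_i$ to the path lowers $a_i$ from $1$ to $\gamma$, and $a_i$ vanishes at the other leaves. Consider a step away from $v_i$, say from $v$ to $v+1$, with $a_i(v+1)>0$. If $v_i$ is attached to $v$, then $a_i(v)=\gamma\ge a_i(v+1)$. Otherwise $v$ has no leaf, so its left and right shares sum to $1$, and $a_i(v)=1-\gamma+a_i(v+1)$. Steps to the left are treated in the same way.

On an edge to a leaf, the sum of the minima is $\gamma$. On the edge between $v$ and $v+1$, by (ii), the leaves on the left contribute the share of $v+1$ in this edge, and the leaves on the right contribute the share of $v$. The total is again $\gamma$, which proves (i).

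The indices with $a_i(v)>0$ are consecutive by construction. At a path vertex, their number is the number of pieces that overlap $(v-1,v]$ in positive length. This is $\lceil f+L/k\rceil$, where $f$ is the fractional part of $(v-1)L/k$. With $g=\gcd(L,k)=\gcd(L,r-1)$ we have $f\le1-g/k$. So the number is at most $1+\lceil(L-g)/k\rceil=t_0$. \endofproof

\section{Proof of Lemma \ref{lem:spheres}}\label{sec:spheres}
A sphere keeps three points away from a line only if their spread is not too small compared with its radius. We therefore use spheres at all scales.

Put $a=100T\delta<1$. Start from a maximal $a$-separated subset of the unit ball, which has at least $a^{-d}$ points. There are at most $2T$ scales $g\in\{2,1,\frac12,\dots\}$ with $g\ge a$. For each of them in turn, thin the set in two steps.

First, draw an infinite sequence of independent uniform centers in the ball of radius $1+(T+1)g$. Let $\vr o(\vr z)$ be the first center within distance $(T+1)g$ of $\vr z$, and keep $\vr z$ if $\|\vr z-\vr o(\vr z)\|\le Tg$. Each point is kept with probability $(1+1/T)^{-d}\ge e^{-d/T}$, so we may fix centers that keep at least this fraction. Two kept points at distance at most $g$ have the same center, since the earlier of their centers is within $(T+1)g$ of both.

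Second, keep only the points for which $\|\vr z-\vr o(\vr z)\|^2$ lies in a most populated interval of length $\delta^2$. This loses a factor of at most $\lceil4T^2/\delta^2\rceil$, which does not depend on $d$.

After all scales, at least $c_Ta^{-d}e^{-2d}$ points remain, as required. Suppose that one of them is within $6\delta$ of the line through two others. Name the three points so that $\vr z_2\vr z_3$ is the longest side, of length $b$. The altitude from $\vr z_1$ is the shortest one, so its length $h$ is at most $6\delta$. Its foot $\vr f$ lies on the segment $\vr z_2\vr z_3$, at distances $b_2,b_3$ from $\vr z_2,\vr z_3$. Both distances are at least $a-h\ge a/2$, and one is at least $b/2$. Hence
\begin{equation}\label{eq:chord}
b_2b_3\ge ab/4=25T\delta b .
\end{equation}
At the scale with $g/2<b\le g$, the three points have a common center $\vr o$, within distance $2Tb$ of each. We have
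\[
\|\vr f-\vr o\|^2=\frac{b_3}b\|\vr z_2-\vr o\|^2+\frac{b_2}b\|\vr z_3-\vr o\|^2-b_2b_3,\qquad
\|\vr f-\vr o\|^2\ge\|\vr z_1-\vr o\|^2-4Tbh .
\]
The three squared distances from $\vr o$ differ by at most $\delta^2$. So $b_2b_3\le24T\delta b+\delta^2$, which contradicts \eqref{eq:chord} because $Tb>\delta$. \endofproof

\section{Comments and extensions}\label{sec:comments}
\textbf{What can be improved:} For $r\ge2$ and fixed $0<R<T$, the power $n^{t\lceil r/2\rceil}$ in the bound of \cite{LF10} can be lowered to $n^{tr/2-1}$ with the same codebook. By Theorem \ref{th:unique}, only a constant factor remains to be gained, whatever the code, the decoder and the full rank input distribution.

\textbf{The price of determinism:} The conditional error probability of a deterministic system is $0$ or $1$. Let $t\ge r\ge2$ and $0<\gamma<1$. By Theorem \ref{th:list}, deterministic systems attain the rate $\gamma T-O(1)$ as $T\to\infty$ if and only if $L\ge(r-1)/(1-\gamma)$. With common randomness, every $\gamma<1$ is attained with $L=1$ and vanishing error \cite{LF10}.

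\textbf{Asymmetry:} The rate function is symmetric in $\X$ and $\Y$, and so is the volume \eqref{eq:p} in $t$ and $r$. The optimal error probability is not. For $R\le T-c$ it is zero when $(t,r)=(2,1)$, and it is $\Theta(e^{-n(T-R)})$ when $(t,r)=(1,2)$.

\textbf{Gaussian inputs:} The zero-error codes can be made to satisfy the input constraint of \cite{LF10} by using common randomness. Multiply an orthonormal basis of the codeword on the left by a shared Haar orthogonal matrix, and on the right by the triangular QR factor of an independent $\mathcal N^n(0,\Lambda_x)$ matrix. The input then has law $\mathcal N^n(0,\Lambda_x)$, and $N\le L$ still holds everywhere.

\textbf{Open cases:} We have not determined the leading constant in Theorem \ref{th:unique}. For $t<t_0$ and $r\ge3$, Theorem \ref{th:list}(b) still applies, but we do not know the optimal coefficient of $T$. We also do not know whether the loss of $\log T$ in Theorem \ref{th:one} is necessary.

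\end{document}
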